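# Local Bridge Functions for Factored Confounded POMDPs with Exponentially Many Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in confounded partially observable Markov decision processes (POMDPs) whose hidden state consists of $n$ finite-valued variables. Each variable is read through its own unknown, invertible noisy sensor. The variables are updated independently given the state and action, and each update depends on $m\le n$ variables through terms involving at most $k$ at a time. The behavior policy may use the whole hidden state, but not the current observation. In this setting, the bridge functions of existing methods can be exponentially large in $n$.

We show that local bridge equations suffice. Fix $k$, the local alphabet sizes and the conditioning of the sensors. From $N$ episodes of length $T$, a pessimistic algorithm attains suboptimality $\widetilde O(C\,m^{2k}\,nT^2\sqrt{D/N})$ among all history-dependent policies. Here $D$ measures the size of the function classes, and $C$ is a single-policy coverage and completeness coefficient for low-order functions of the state. For explicit classes of slowly changing systems, $C$ is constant in the sparse case and polynomial in $n$ in the dense case. For $m=k=2$, constant $C$ and $D$, and $T\ge4\log_2 n$, the rate is minimax optimal up to logarithms. For sparse systems with finite observations and uniform coverage, a simulator that is accurate for every policy can be computed in polynomial time.

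## 1. Introduction

Logged decisions are often made by someone who knew more than the log records. A physician acts on a patient's condition, while the record contains only noisy measurements of it. Confounded POMDPs model this situation (Tennenholtz et al., 2020). The hidden condition is usually a collection of interacting quantities, such as organ systems in a patient or machines in a plant. With $n$ binary quantities there are $2^n$ hidden states, so a useful theory must scale with $n$ itself.

Most work on confounded POMDPs builds on proxy methods from causal inference (Kuroki & Pearl, 2014; Miao et al., 2018). It covers tabular evaluation (Tennenholtz et al., 2020; Nair & Jiang, 2021; Kuang et al., 2025), evaluation with function approximation (Bennett & Kallus, 2021; Shi et al., 2022; Miao et al., 2022), and pessimistic learning in a restricted policy class (Lu et al., 2022). The closest work is that of Hong, Qi and Xu (2024), whose reward-emission and dynamic-emission bridge functions do not depend on the policy and so permit an unrestricted policy class. Venkatesh & Malikopoulos (2026) give a cross-fitted estimator of these bridges.

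These methods invert the emission of the entire hidden state. For $n$ independent sensors with constant noise, that inverse has exponential norm, and both model-based and model-free bridges can inherit it (Remark 3.6). The same norm enters bounds for unconfounded revealing POMDPs (Jin et al., 2020; Liu et al., 2023; Zhang & Jiang, 2025). When the state is observed, factored structure removes the exponential dependence, online (Kearns & Koller, 1999) and offline under partial coverage (Uehara & Sun, 2021). It also separates model-based from model-free learning (Sun et al., 2019). We ask whether it still helps when every variable is hidden, every sensor is unknown, and the data are confounded.

There are three technical difficulties. (1) The sensors need not be identifiable, so we cannot simply estimate and invert them. (2) Local bridges are signed kernels, and multiplying $nT$ of them can amplify errors exponentially. (3) The target policy reads all sensors at all earlier times, so it creates dependence between distant variables.

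Our first contribution is a local-to-global theorem (Theorem 3.5). Under the structural assumptions in the abstract, a factored model that nearly satisfies our local bridge equations nearly reproduces the entire trajectory law of every covered policy. Errors add across variables and time. No eigenvalue gap, mixing condition or bound on the degree of the interaction graph is needed. The proof exploits a feature of the bridges of Hong et al.: the current observation appears in their output as well as their input. As a result, the bridge error controls the absolute cost of a signed coupling between the two models. A maximum-flow argument converts this into a true coupling.

Second, we give a pessimistic algorithm whose sample complexity is polynomial in $n$, $T$, the function-class size and a single-policy coverage coefficient, for fixed local parameters (Theorem 4.2). We are not aware of an earlier guarantee of this kind for confounded POMDPs. For pairwise sparse systems with $T\ge4\log_2n$, we prove a lower bound that matches in $n$, $T$ and $N$ up to logarithms (Theorem 4.3).

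Finally, we verify coverage from primitive conditions for slowly changing sparse and dense systems (Proposition 4.4). We also give a polynomial-time estimator for sparse systems with finite observations under uniform coverage (Theorem 4.5).

## 2. Preliminaries

Fix $n$, $T$ and $q\ge2$. The hidden state is $S_t=(S_{t,1},\dots,S_{t,n})\in[q]^n$. Its initial coordinates are independent, with laws $P_{0,1},\dots,P_{0,n}$. Each stage $t=1,\dots,T$ has three steps. The laws below are conditional on everything generated earlier.

1. **Observation.** The readings $O_{t,u}\in\mathcal O$, $u\in[n]$, are independent with densities $E_{t,u}(\cdot\mid S_{t,u})$. The space $\mathcal O$ is standard Borel with a $\sigma$-finite reference measure, so readings may be continuous.
2. **Action.** An action $A_t=(A_{t,1},\dots,A_{t,n})$ is chosen from a known subset of $\mathcal A^n$, where $\mathcal A$ is finite. We put $A_{t,n+v}:=A_{t,v}$.
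3. **Outputs.** Outputs $v=1,\dots,2n$ are drawn independently from laws $P_{t,v}(\cdot\mid S_t,A_{t,v})$ on $[q]$. For $v\le n$, the output is the next hidden variable $S_{t+1,v}$. For $v>n$, it is an observed reward signal $R_{t,v}$. At $t=T$ only the reward signals are drawn.

We call the $E_{t,u}$ *sensors* and the $P_{t,v}$ *mechanisms*. Including the initial laws, there are $2nT$ mechanisms. Sensors and mechanisms together form the unknown model $M$.

The reward is a known function $r_t(R_t)\in[0,1]$ of the reward signals. Let $H_t=(O_j,A_j,R_j)_{j\le t}$. A policy $\pi$ draws $A_t$ from $\pi_t(\cdot\mid H_{t-1},O_t)$. We write $\mathbb P^\pi_M$ for the resulting law of $H_T$, and define

$$\mathcal V(\pi,M)=\mathbb E^\pi_M\sum_{t=1}^T r_t(R_t),\qquad \mathcal V(\pi)=\mathcal V(\pi,M),\qquad \mathrm{SubOpt}(\widehat\pi)=\mathcal V(\pi^*)-\mathcal V(\widehat\pi),$$

where $\pi^*$ is optimal among all such policies.

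The offline data are $N$ independent copies of $(O_0,H_T)$ generated by an unknown behavior policy $\pi^b$. The baseline covariate $O_0$ is drawn from an arbitrary kernel of $S_1$ and may be trivial. We write $Z_t=(O_0,H_{t-1})$.

**Notations.** We use $\mathbb E$ for the offline expectation, $\widehat{\mathbb E}$ for the sample mean, and $\mathbb E^\pi$ for expectation under $\pi$ in the true model. For kernels indexed by variables, a set subscript denotes the product over that set, and no subscript denotes the product over $[n]$. A function of several variables has *order at most $k$* if it is a sum of functions of at most $k$ variables each. Let $\mathcal F(k,m)$ be the functions on $[q]^n$ that have order at most $k$ and depend on at most $m$ variables. Suprema over function classes are assumed measurable.

## 3. Methods

Section 3.1 introduces the local bridge equations and the identification result. Section 3.2 gives their empirical version, and Section 3.3 gives the algorithm.

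### 3.1. Policy Value Identification

**Assumption 3.1** (Behavior policy). In the offline data, $A_t\sim\pi^b_t(\cdot\mid S_1,\dots,S_t,Z_t)$.

This makes the current reading a valid proxy. The behavior policy need not be local, factored or memoryless.

**Assumption 3.2** (Invertible sensors). There is a known class $\mathcal E$ of pairs $(E,K)$, each consisting of a sensor and a *decoder*, such that

$$\int K(x'\mid o)E(o\mid x)\,do=\mathbf 1\{x'=x\},\qquad \sum_{x'}K(x'\mid o)=1,\qquad |K(x'\mid o)|\le L .$$

Every true sensor $E_{t,u}$ belongs to a pair $(E_{t,u},K_{t,u})\in\mathcal E$.

A bounded decoder exists whenever the $q$ densities of a sensor are linearly independent. The middle condition can be arranged by adding $(1-\sum_xK(x\mid o))/q$ to any bounded left inverse. Note that $L\ge1$.

**Assumption 3.3** (Interaction order). For known $1\le k\le m\le n$, each mechanism with $t\ge1$ has an unknown parent set $F_{t,v}$ of size $m$. Each function $s\mapsto P_{t,v}(z\mid s,a)$ depends only on $s_{F_{t,v}}$ and has order at most $k$.

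The *sparse* case $m=k$ is the usual factored model with an unknown graph. The *dense* case $m=n$ lets every variable influence every other. We set $\Lambda=2^k\binom mk$.

A *candidate* $M'$ consists of pairs $(E'_{t,u},K'_{t,u})\in\mathcal E$, parent sets $F'_{t,v}$, and mechanisms $P'_{t,v}$ satisfying Assumption 3.3. Thus a candidate is itself a POMDP. Its decoded outputs are

$$Y_{t,v}(z)=K'_{t+1,v}(z\mid O_{t+1,v})\quad(v\le n),\qquad Y_{t,v}(z)=\mathbf 1\{R_{t,v}=z\}\quad(v>n).$$

Let $J$ range over the subsets of $F'_{t,v}$ of size at most $k$; when $m=k$, we use only $J=F'_{t,v}$. For $x\in[q]^J$ and $z\in[q]$, define the *local bridge function* and its residual by

$$b^{J,x,z}_{t,v}(o,a)=\sum_{s':\,s'_J=x}K'_t(s'\mid o)\,P'_{t,v}(z\mid s',a),$$

$$\psi^{J,x,z}_{t,v}=K'_{t,J}(x\mid O_{t,J})\,Y_{t,v}(z)-b^{J,x,z}_{t,v}(O_t,A_{t,v}).\tag{1}$$

These are local analogues of the bridges of Hong et al. (2024). Each predicts one output jointly with at most $k$ current readings. We also use the sensor residual

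$$\chi^g_{t,u}=g(O_{t,u})-\sum_xK'_{t,u}(x\mid O_{t,u})\int g(o)E'_{t,u}(o\mid x)\,do.\tag{2}$$

The function $g$ ranges over a class $\mathcal G$ of maps $\mathcal O\to[-1,1]$. We require $\mathcal G$ to contain the constant $1$, every $K(x\mid\cdot)/L$, and, for all $(E,K),(E',K')\in\mathcal E$ and $x\in[q]$, the sign of

$$o\mapsto E(o\mid x)-\sum_{x'}E'(o\mid x')\int K'(x'\mid\tilde o)E(\tilde o\mid x)\,d\tilde o .$$

The use of such sign tests goes back to Yatracos (1985).

Finally, fix classes $\mathcal W_t$ of $[-1,1]$-valued weight functions of $Z_t$. The *test statistics* of $M'$ are

$$Y_{0,v}(z)-P'_{0,v}(z),\qquad w(Z_t)\mathbf 1\{A_{t,v}=a\}\,\psi^{J,x,z}_{t,v},\qquad w(Z_t)\mathbf 1\{A_{t,u}=a\}\,\chi^g_{t,u},\tag{3}$$

over all indices, all $w\in\mathcal W_t$ and all $g\in\mathcal G$. Let $\mathcal L(M')$ be the supremum of the absolute values of their offline means.

For a policy $\pi$, let $\mathcal A^\pi_{t,v}$ be the set of $a$ with $\int\pi_t(A_{t,v}=a\mid H_{t-1},o)\,do>0$. These are the local actions that $\pi$ might take after the history $H_{t-1}$.

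**Definition 3.4** (Low-order coverage). $C^\pi\in[0,\infty]$ is the smallest constant such that, for all $t,v,a$ and all $f\in\mathcal F(2k,2m)$,

$$\mathbb E^\pi\big[\mathbf 1\{a\in\mathcal A^\pi_{t,v}\}\,|f(S_t)|\big]\le C^\pi\sup_{w\in\mathcal W_t}\big|\mathbb E[w(Z_t)\mathbf 1\{A_{t,v}=a\}f(S_t)]\big|.\tag{4}$$

*Uniform coverage* with constant $C$ means that (4) holds with $\|f\|_\infty$ on the left and $C$ on the right. It implies $C^\pi\le C$ for every $\pi$.

The coefficient combines single-policy coverage, in the style of Xie et al. (2021) and Uehara & Sun (2021), with a quantitative form of completeness. It contains no density ratio of histories or of full states.

For example, let $m=k$. Suppose that for each configuration $x$ of at most $2k$ variables $U$, and each local action $a$ that $\pi$ can reach together with it, some $w\in\mathcal W_t$ satisfies

$$\mathbb E[w(Z_t)\mathbf 1\{A_{t,v}=a,\ S_{t,U}=y\}]=\mathbf 1\{y=x\}/\kappa\quad\text{for all }y.$$

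Then $C^\pi\le\kappa$.

**Theorem 3.5** (Local-to-global identification). *Under Assumptions 3.1–3.3, $\mathcal L(M)=0$. Moreover, for every candidate $M'$ and every history-dependent policy $\pi$ with $C^\pi<\infty$,*

$$\mathrm{TV}\big(\mathbb P^\pi_M,\mathbb P^\pi_{M'}\big)\le5\,q^{k+2}\,|\mathcal A|\,\Lambda\,C^\pi\,nT\,\mathcal L(M').$$

The proof is in Appendix B. In particular, every solution of the local equations gives the correct trajectory law for every covered policy, even if its sensors differ from the true ones.

**Remark 3.6** (Global bridges are exponentially large). Take $\pm1$-valued variables, a uniform initial state, and sensors that flip with probability $1/4$, so that $L=3/2$. The only function of $O_1$ with conditional mean $\prod_uS_{1,u}$ is $2^n\prod_uO_{1,u}$. Hence the inverse of the joint emission matrix has $\ell_1$ operator norm at least $2^n$.

If the variables never change, the dynamic-emission bridge of Hong et al. is the $n$-fold tensor power of $\sum_xK(x\mid\tilde o)E(o\mid x)E(o'\mid x)$. For fixed $\tilde o$, this factor has entries $13/16,\,3/16,\,3/16,\,-3/16$. The bridge therefore has $\ell_1$ norm $(11/8)^n$.

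Model-free bridges have the same problem. Let $n$ be a power of two, let $S_{t+1,v}=S_{t,2v-1}S_{t,2v}$ for $v\le n/2$, and pay $(1+S_{T,1})/2$ only at $T=1+\log_2n$. The initial value function is $(1+\prod_us_u)/2$, so its bridge has supremum norm above $2^{n-1}$. In both examples the residuals (1) are bounded independently of $n$.

### 3.2. Estimation of Bridge Functions

We estimate all local bridges jointly, through the candidate that generates them. Let $\widehat{\mathcal L}(M')$ be the supremum of the absolute sample means of the statistics (3). For a tolerance $\xi$, define

$$\mathrm{conf}(\xi)=\{M':\widehat{\mathcal L}(M')\le\xi\}.$$

This requires no model of the behavior policy and no estimate of a density conditional on the history.

### 3.3. Conservative Policy Optimization within Confidence Regions

As in Uehara & Sun (2021) and Hong et al. (2024), we maximize the worst value over the confidence region.

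> **Algorithm 1.** Pessimistic learning with local bridges
>
> **Input:** the data, $k$, $m$, the classes $\mathcal E,\mathcal G,\{\mathcal W_t\}$, and $\xi$.
>
> 1. Form $\mathrm{conf}(\xi)$.
> 2. Return $\widehat\pi\in\arg\max_\pi\inf_{M'\in\mathrm{conf}(\xi)}\mathcal V(\pi,M')$, where $\pi$ ranges over all history-dependent policies.

If the region is empty, return any policy. If only an approximate maximizer is used, its optimization error adds to the bounds below.

## 4. Theoretical Results

**Assumption 4.1** (Size of the classes). For some $D\ge1$, each of $\mathcal G,\mathcal W_1,\dots,\mathcal W_T$ has an $\epsilon$-cover in $L_2(Q)$ of size at most $(3/\epsilon)^D$, for every probability measure $Q$ and every $\epsilon\in(0,1]$.

For finite $\mathcal O$, the class $\mathcal G=[-1,1]^{\mathcal O}$ satisfies this with $D=|\mathcal O|$. For finite $\mathcal E$ and arbitrary $\mathcal O$, one can choose $\mathcal G$ with $D=O(\log(q|\mathcal E|))$. With a sufficiently large absolute constant $C_0$, set

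$$\varepsilon_N=C_0\,k\sqrt{\frac{D+\log(nTq|\mathcal A|/\delta)}N},\qquad \xi=2\Lambda q^kL^{2k}\varepsilon_N,\qquad \Gamma=20\,q^{2k+2}L^{2k}|\mathcal A|\Lambda^2 .$$

**Theorem 4.2** (Upper bound). *Under Assumptions 3.1–3.3 and 4.1, the following hold with probability at least $1-\delta$.*

*(a) $M\in\mathrm{conf}(\xi)$, and for all $M'\in\mathrm{conf}(\xi)$ and all policies $\pi$,*

$$\mathrm{TV}\big(\mathbb P^\pi_M,\mathbb P^\pi_{M'}\big)\le\Gamma\,C^\pi\,nT\,\varepsilon_N .$$

*(b) For all policies $\pi$, Algorithm 1 satisfies $\mathcal V(\pi)-\mathcal V(\widehat\pi)\le\Gamma\,C^\pi\,nT^2\varepsilon_N$.*

*In particular, for fixed $q,k,L,|\mathcal A|$,*

$$\mathrm{SubOpt}(\widehat\pi)=O\!\left(C^{\pi^*}m^{2k}\,nT^2\sqrt{\frac{D+\log(nT/\delta)}{N}}\right).$$

The proof is in Appendix C. Only the comparator needs to be covered, and the algorithm does not need to know $C^\pi$. Since part (a) controls the whole trajectory law, the same argument handles any objective that is Lipschitz in total variation. For the conditional value at risk of the return at level $\alpha$, the corresponding pessimistic policy satisfies (b) with an extra factor $1/\alpha$.

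The next result shows that the linear accumulation of errors is unavoidable under single-policy coverage.

**Theorem 4.3** (Lower bound). *Let $n\ge9$, $T\ge4\log_2n$ and $N\ge1$. There is a finite family of instances satisfying Assumptions 3.1–3.3 and 4.1 with common classes, $q=k=m=D=2$, $L=3/2$, $|\mathcal A|=12$ and $C^{\pi^*}\le20$, such that every algorithm has*

$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge c\,\min\{T,\ nT^2/\sqrt N\}$$

*on some instance. Here $c>0$ is absolute. The sensors, graph and behavior policy are the same throughout the family.*

Taking $\delta=1/(2N)$ in Theorem 4.2 shows that this is the minimax rate, up to a logarithmic factor, over instances with these parameters and classes.

We next give conditions under which coverage can be verified.

**Proposition 4.4** (Slowly changing systems). *Suppose that Assumptions 3.1–3.3 hold, and that:*

- *$O_0$ is a second, independent reading of $S_1$ through sensors in $\mathcal E$;*
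- *every initial and transition probability of a hidden variable is at least $p_0>0$, and each variable keeps its value with probability at least $1-\eta$;*
- *the behavior policy ignores all readings and gives each local action conditional probability at least $\beta>0$.*

*Let $\mathcal W_t$ consist of the products $\prod_{u\in U}g_u(O_{t-1,u})$ with $g_u\in\mathcal G$ and $|U|\le6k^2$.*

*(a) If $m=k$ and $\eta\le\beta/(8k)$, uniform coverage holds with $C=(2/\beta)(L/p_0)^{2k}$.*

*(b) Let $m$ be arbitrary and $\eta\le1/(36k^2)$. Suppose the behavior policy draws the local actions independently given $S_t$, with probabilities of order at most $k$ in $S_t$. Then uniform coverage holds with $C=(2/\beta)(8n^3qL/p_0^2)^{6k^2}$.*

If $\mathcal G$ satisfies Assumption 4.1 with parameter $D_{\mathcal G}$, these weight classes satisfy it with $D=O_k(D_{\mathcal G}+\log n)$. For fixed local parameters, case (a) therefore needs $\widetilde O(n^2T^4/\epsilon^2)$ episodes to reach suboptimality $\epsilon$, however the behavior policy depends on the hidden state. Case (b) gives polynomial sample complexity when every variable affects every update and every logged action.

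Searching $\mathrm{conf}(\xi)$ appears to require a joint choice of $nT$ sensors. Under uniform coverage in the sparse case, the sensors can be chosen separately.

**Theorem 4.5** (Polynomial-time estimation). *Suppose that Assumptions 3.1–3.3 and 4.1 hold with $m=k$, that each true mechanism depends on at most $k-1$ variables, and that uniform coverage holds with constant $C$. Let $\mathcal O$ and the $\mathcal W_t$ be finite, and let $\mathcal G=[-1,1]^{\mathcal O}$. Let $\mathcal E_0\subseteq\mathcal E$ be a given $\varepsilon_N$-net, with densities compared in $L_1$ and decoders in supremum norm.*

*For fixed $q,k,|\mathcal O|$, one can compute a candidate $\widehat M$ in a number of arithmetic operations polynomial in $n,T,N,|\mathcal A|,|\mathcal E_0|$ and $\max_t|\mathcal W_t|$, such that with probability at least $1-\delta$,*

$$\sup_\pi\mathrm{TV}\big(\mathbb P^\pi_M,\mathbb P^\pi_{\widehat M}\big)=O_{q,k,L}\big(|\mathcal A|\,C^2\,nT\,\varepsilon_N\big).$$

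For fixed $q$, $|\mathcal O|$ and $L$, a net of size polynomial in $N$ exists. In Proposition 4.4 with finite $\mathcal O$, multilinearity lets us restrict to sign-valued $g_u$, so $\mathcal W_t$ has polynomial size. Because $\widehat M$ is an ordinary POMDP, policies can be evaluated in it by plain simulation. Theorems 4.3 and 4.5 and Proposition 4.4 are proved in Appendix D.

## 5. Discussion

In factored confounded POMDPs with low-order interactions and low-order coverage, one never has to invert the emission of the whole state. Local bridge equations determine the trajectory law, with a total error that is the sum of the local errors.

The results have several limitations. Hidden variables take finitely many values, and sensors and updates are conditionally independent. Our assumptions therefore neither contain nor are contained in those of Hong et al. (2024), who formulate their method for continuous states and kernel classes. We do not claim that the factor $m^{2k}$ or the exponent in Proposition 4.4(b) is sharp. Theorem 4.5 concerns estimation and simulation; we give no efficient planner. Mechanisms of unbounded order, such as dense logistic networks, and behavior policies that use the current reading are not covered.

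## A. Definitions and Auxiliary Lemmas

The first lemma is the decomposition of Hoeffding (1948), truncated at order $k$. Its proof is algebraic, so it applies to signed measures. Put

$$c_j=\sum_{i=0}^{k-j}(-1)^i\binom{m-j}{i},\qquad 0\le j\le k.$$

When $m=k$, we have $c_k=1$ and $c_j=0$ for $j<k$.

**Lemma A.1.** *Let $\Phi$ be a function of order at most $k$ in $m\ge k$ finite-valued variables. For each variable $u$, let $\sigma_u$ be a signed measure of total mass one. Let $\Phi_J$ be obtained by integrating out each variable $u\notin J$ against $\sigma_u$. Then*

$$\Phi=\sum_{|J|\le k}c_{|J|}\Phi_J,\qquad \sum_{|J|\le k}|c_{|J|}|\le\Lambda .$$

*Proof.* Let $I_u$ integrate out variable $u$. These operators commute, and $1-I_u$ annihilates functions that do not depend on $u$. Hence, in

$$\Phi=\sum_B\prod_{u\in B}(1-I_u)\prod_{u\notin B}I_u\,\Phi,$$

the terms with $|B|>k$ vanish. The term for $B$ equals $\sum_{J\subseteq B}(-1)^{|B\setminus J|}\Phi_J$, and collecting coefficients gives the identity.

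For $j<m$ we have $|c_j|=\binom{m-j-1}{k-j}$, so $|c_j|\le\binom{m-j}{k-j}$ in all cases. Finally, $\sum_j\binom mj\binom{m-j}{k-j}=2^k\binom mk$. ∎

We use two consequences for a function $f$ of order at most $k$ on $[q]^m$.

- **(A1)** $f$ is a linear combination of indicators $\mathbf 1\{s_I=y\}$, $|I|\le k$, whose absolute coefficients sum to at most $\Lambda q^k\|f\|_\infty$. To see this, take each $\sigma_u$ to be a point mass.
- **(A2)** If $p$ is a product law whose one-variable probabilities are at least $p_0$, then $\|f\|_\infty\le\Lambda p_0^{-k}\,\mathbb E_p|f|$. To see this, take $\sigma_u=p_u$ and note that $|f_J|\le p_0^{-k}\mathbb E_p|f|$.

For a true sensor $E$ and a candidate pair $(E',K')$, define

$$G(x'\mid x)=\int K'(x'\mid o)E(o\mid x)\,do,\qquad e(x)=\int\Big|E(o\mid x)-\sum_{x'}G(x'\mid x)E'(o\mid x')\Big|\,do .$$

The entries of $G$ may be negative, but $|G|\le L$ and $\sum_{x'}G(x'\mid x)=1$. We write $(Gp)(x')=\sum_xG(x'\mid x)p(x)$.

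Consider the complete bipartite graph with the true values $[q]$ on the left and the candidate values $[q]$ on the right. A *walk* will always have $2q-1$ edges, start at a left vertex $X$, and end at a right vertex $X'$.

The next lemma turns a flow into a coupling. That idea underlies the duality of Kantorovich & Rubinstein (1958). Here we apply it separately for each reading and keep track of the load on every edge.

**Lemma A.2** (From a signed coupling to a coupling). *For laws $p,p'$ on $[q]$, there is a sub-probability measure $\nu$ on pairs consisting of a reading $O$ and a walk, such that:*

*(i) the law of $(X,O)$ is at most $p(x)E(o\mid x)\,do$, and the law of $(X',O)$ is at most $p'(x')E'(o\mid x')\,do$;*

*(ii) for each $j$, the event that the $j$-th edge has left end $y$ and right end $y'$ has measure at most $p(y)|G(y'\mid y)|$;*

*(iii) the total mass is at least $1-\|Gp-p'\|_1-\sum_xp(x)e(x)$.*

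*Proof.* Fix $o$, and put

$$\mu(x)=p(x)E(o\mid x),\qquad \mu'(x')=p'(x')E'(o\mid x'),\qquad \phi(x,x')=p(x)G(x'\mid x)E'(o\mid x').$$

Let $\tilde\mu(x)=\sum_{x'}\phi(x,x')$ and $\tilde\mu'(x')=\sum_x\phi(x,x')$. Join a source to each left vertex $x$ with capacity $\mu(x)$. Join each right vertex $x'$ to a sink with capacity $\mu'(x')$. Give the undirected edge $\{x,x'\}$ capacity $|\phi(x,x')|$.

Consider a cut whose source side contains the left vertices $B$ and the right vertices $B'$. We have

$$\tilde\mu(B)-\tilde\mu'(B')=\sum_{x\in B,\,x'\notin B'}\phi(x,x')-\sum_{x\notin B,\,x'\in B'}\phi(x,x'),$$

which is at most the capacity of the middle edges crossing the cut. So the cut has capacity at least

$$\mu(B^c)+\mu'(B')+\tilde\mu(B)-\tilde\mu'(B')\ \ge\ \mu([q])-\|\mu-\tilde\mu\|_1-\|\mu'-\tilde\mu'\|_1.\tag{5}$$

The max-flow min-cut theorem (Ford & Fulkerson, 1956) gives nonnegative weights on simple source-to-sink paths that respect all capacities and sum to the minimum cut capacity. These weights solve a linear program in which only the right-hand side depends on $o$. Taking the first optimal basic solution in a fixed ordering makes them measurable in $o$.

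After deleting the source and sink, each path has odd length at most $2q-1$. Extend it to a walk by traversing its last edge back and forth. Integrating the weights over $o$ defines $\nu$.

The source and sink capacities give (i). Every edge of a walk belongs to the original path, and $\int|\phi(y,y')|\,do=p(y)|G(y'\mid y)|$, which gives (ii). Integrating (5) over $o$ gives (iii). ∎

Now apply Lemma A.2 to each variable $u\in[n]$, with laws $p_u,p'_u$ and matrix $G_u$. Let $\nu=\bigotimes_u\nu_u$ and $p=\bigotimes_up_u$, and let $X,X'\in[q]^n$ collect the endpoints.

**Lemma A.3** (Cost of the coupling). *Let $h,h'$ have order at most $k$, and let $h'$ depend only on a set $F$ of $m$ variables. For $J\subseteq F$ and $x\in[q]^J$, put*

$$\rho^{J,x}(s)=\sum_{s':\,s'_J=x}G(s'\mid s)\,[h(s)-h'(s')].$$

*Then*

$$\int|h(X)-h'(X')|\,d\nu\le(2q-1)\sum_{J\subseteq F,\,|J|\le k}|c_{|J|}|\sum_{x\in[q]^J}\mathbb E_{S\sim p}|\rho^{J,x}(S)|.$$

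*Proof.* For $u\in F$, let $\zeta^j_u=(y^j_u,y'^j_u)$ be the left and right ends of the $j$-th edge of walk $u$. Consecutive edges share their right ends when $j$ is odd and their left ends when $j$ is even. This holds for all $u$ simultaneously. Also $y^1_F=X_F$ and $y'^{\,2q-1}_F=X'_F$. The triangle inequality therefore gives

$$|h(X)-h'(X')|\le\sum_{j=1}^{2q-1}|\Phi(\zeta^j_F)|,\qquad \Phi(\zeta_F):=h(y_F,X_{F^c})-h'(y'_F).$$

For fixed $X_{F^c}$, the function $\Phi$ has order at most $k$ in the $m$ variables $\zeta_u=(y_u,y'_u)$. Apply Lemma A.1 with the signed measures $\sigma_u(y,y')=p_u(y)G_u(y'\mid y)$, each of mass one. This gives

$$|\Phi(\zeta^j_F)|\le\sum_J|c_{|J|}|\,|\Phi_J(\zeta^j_J)|.$$

Since the columns of each $G_u$ sum to one,

$$G_J(x\mid y_J)\,\Phi_J(y_J,x)=\sum_{y_{F\setminus J}}p_{F\setminus J}(y_{F\setminus J})\,\rho^{J,x}(y_F,X_{F^c}).\tag{6}$$

By Lemma A.2(i) and (ii), the law of $(\zeta^j_J,X_{F^c})$ under $\nu$ is at most $\bigotimes_{u\in J}|\sigma_u|\otimes p_{F^c}$. The variables in $F\setminus J$ contribute only their masses, each at most one. Combining this domination with (6) gives

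$$\int|\Phi_J(\zeta^j_J)|\,d\nu\le\sum_x\mathbb E_{S\sim p}|\rho^{J,x}(S)|.$$

Sum over $J$ and $j$. ∎

Absolute values of the $G_u$ are taken on at most $k$ variables at once, which avoids a factor exponential in $n$. The bound also does not involve $p'$, so earlier errors do not feed into it. This avoids a factor exponential in $T$.

## B. Proof of Theorem 3.5

**Part I: the tests control the hidden residuals.** Let $G_{t,u}$ and $e_{t,u}$ be defined as in Appendix A for sensor $(t,u)$. Put

$$h_{t,v}(\cdot\mid s,a)=\begin{cases}G_{t+1,v}P_{t,v}(\cdot\mid s,a),&v\le n,\\ P_{t,v}(\cdot\mid s,a),&v>n,\end{cases}$$

omitting $(s,a)$ when $t=0$. Each $h_{t,v}(z\mid\cdot,a)$ has order at most $k$ and depends only on $F_{t,v}$.

By Assumption 3.1, conditionally on $(Z_t,S_t,A_t)$ the readings $O_{t,1},\dots,O_{t,n}$ and the variable $Y_{t,v}(z)$ are independent, with their model laws. So the conditional mean of $\psi^{J,x,z}_{t,v}$ is $\rho^{J,x,z}_{t,v}(S_t,A_{t,v})$, where

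$$\rho^{J,x,z}_{t,v}(s,a)=\sum_{s':\,s'_J=x}G_t(s'\mid s)\,\big[h_{t,v}(z\mid s,a)-P'_{t,v}(z\mid s',a)\big].\tag{7}$$

The conditional mean of $\chi^g_{t,u}$ is $f_g(S_{t,u})$, where

$$f_g(x)=\int g(o)\Big[E_{t,u}(o\mid x)-\sum_{x'}G_{t,u}(x'\mid x)E'_{t,u}(o\mid x')\Big]do .$$

The first statistic in (3) has mean $h_{0,v}(z)-P'_{0,v}(z)$. When $M'=M$, every $G_{t,u}$ is the identity and all these means vanish. Hence $\mathcal L(M)=0$.

Now write $\ell=\mathcal L(M')$. The function (7) is the product of $G_{t,J}(x\mid s_J)$ and a function of order at most $k$. It depends only on $F_{t,v}\cup F'_{t,v}$. Thus it lies in $\mathcal F(2k,2m)$, and (4) gives

$$\mathbb E^\pi\big[\mathbf 1\{a\in\mathcal A^\pi_{t,v}\}\,|\rho^{J,x,z}_{t,v}(S_t,a)|\big]\le C^\pi\ell.\tag{8}$$

For each $x$, the class $\mathcal G$ contains a sign function $g_x$ with $f_{g_x}(x)=e_{t,u}(x)$. Hence $e_{t,u}\le\sum_x|f_{g_x}|$. Since $\mathcal A^\pi_{t,u}$ is nonempty, summing (4) over $a$ and $x$ gives

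$$\mathbb E^\pi e_{t,u}(S_{t,u})\le q|\mathcal A|C^\pi\ell.\tag{9}$$

Taking $f=1$ in (4) and summing over $a$ also shows that $C^\pi\ge1$.

**Part II: coupling the trajectories.** We run $\pi$ in $M$ and $M'$ jointly, with hidden states $S_t$ and $S'_t$. The observed histories agree until a *failure* occurs. After a failure, the two systems evolve independently.

Suppose there has been no failure before stage $t$. Let

$$p_u=P_{t-1,u}(\cdot\mid S_{t-1},A_{t-1,u}),\qquad p'_u=P'_{t-1,u}(\cdot\mid S'_{t-1},A_{t-1,u}),$$

using the initial laws when $t=1$. Stage $t$ is generated as follows.

1. Independently for each $u$, use the measure $\nu_u$ of Lemma A.2. With probability equal to its mass, draw from its normalization, set $(S_{t,u},S'_{t,u})=(X,X')$, and give both systems the reading $O$. Otherwise declare failure and draw the two state–reading pairs from the normalized remainders in Lemma A.2(i).
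2. If no failure has occurred, draw a common action from $\pi$.
3. If no failure has occurred, couple each pair of reward signals maximally and independently. Declare failure if any pair differs.

Given the joint past, each draw of each system has its correct law. So the marginals are $\mathbb P^\pi_M$ and $\mathbb P^\pi_{M'}$, and their total variation distance is at most the probability of failure.

Let $\mathcal B_t$ be the event of no failure up to and including step 1 of stage $t$. On $\mathcal B_t$, define

$$\Delta_{t,v}=\big\|h_{t,v}(\cdot\mid S_t,A_{t,v})-P'_{t,v}(\cdot\mid S'_t,A_{t,v})\big\|_1 .$$

Let $\mathcal B_0$ be the sure event, and let $\Delta_{0,v}=\|h_{0,v}-P'_{0,v}\|_1\le q\ell$.

In step 1 we have $\|G_{t,u}p_u-p'_u\|_1=\Delta_{t-1,u}$. In step 3, signal $v$ fails with probability at most $\Delta_{t,v}$. Lemma A.2(iii) and a union bound give

$$\Pr(\text{failure})\le\sum_{t=0}^T\sum_v\mathbf E[\mathbf 1_{\mathcal B_t}\Delta_{t,v}]+\sum_{t=1}^T\sum_{u=1}^n\mathbb E^\pi e_{t,u}(S_{t,u}),\tag{10}$$

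where $\mathbf E$ is expectation in the coupling.

Fix $t\ge1$ and condition on a joint past without failure before stage $t$. Then $\mathcal A^\pi_{t,v}$ is determined and contains $A_{t,v}$ almost surely. On $\mathcal B_t$, the pair $(S_t,S'_t)$ has the endpoint law of $\bigotimes_u\nu_u$. For each $a\in\mathcal A^\pi_{t,v}$ and $z\in[q]$, apply Lemma A.3 with $h=h_{t,v}(z\mid\cdot,a)$ and $h'=P'_{t,v}(z\mid\cdot,a)$.

The resulting bound is an expectation under $p$, which is the conditional law of the true $S_t$. Averaging over the past and dropping the indicator of no earlier failure gives

$$\mathbf E[\mathbf 1_{\mathcal B_t}\Delta_{t,v}]\le(2q-1)\sum_{a,z,J,x}|c_{|J|}|\;\mathbb E^\pi\big[\mathbf 1\{a\in\mathcal A^\pi_{t,v}\}|\rho^{J,x,z}_{t,v}(S_t,a)|\big].$$

Every $J$ with $c_{|J|}\ne0$ is tested in (3). So by (8) and Lemma A.1, the right side is at most $2q^{k+2}|\mathcal A|\Lambda C^\pi\ell$. The same bound holds for $t=0$. Substituting it and (9) into (10) yields

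$$\Pr(\text{failure})\le4nTq^{k+2}|\mathcal A|\Lambda C^\pi\ell+nTq|\mathcal A|C^\pi\ell\le5q^{k+2}|\mathcal A|\Lambda C^\pi nT\ell .\qquad∎$$

## C. Proof of Theorem 4.2

**Lemma C.1.** *With probability at least $1-\delta$, the sample mean of every statistic (3), for every candidate, is within $\xi$ of its offline mean.*

*Proof.* Call a statistic *elementary* if it equals $g(O_{1,v})$ or

$$w(Z_t)\,\mathbf 1\{A_{t,v}=a\}\;y\prod_{u\in I}g_u(O_{t,u}),\qquad |I|\le2k.$$

Here $g,g_u\in\mathcal G$, and $y$ is $1$, $g(O_{t+1,v})$ or $\mathbf 1\{R_{t,v}=z\}$.

Fix the discrete indices. The resulting class consists of products of at most $2k+2$ functions drawn from the classes in Assumption 4.1. Its log covering number at scale $\epsilon$ is therefore at most

$$\mathsf H(\epsilon)=(2k+2)D\log\big(3(2k+2)/\epsilon\big).$$

For a $[-1,1]$-valued class with uniform $L_2$ entropy $\mathsf H$, the expected supremum of $|\widehat{\mathbb E}-\mathbb E|$ is at most an absolute constant times $N^{-1/2}\int_0^1\sqrt{1+\mathsf H(\epsilon)}\,d\epsilon$ (van der Vaart & Wellner, 1996, Theorem 2.14.1). Here this is $O(k\sqrt{D/N})$.

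By the bounded-differences inequality, the supremum exceeds its mean by $\sqrt{2\log(1/\delta')/N}$ with probability at most $\delta'$. There are $(nTq|\mathcal A|)^{O(k)}$ choices of discrete indices. A union bound shows that, with probability at least $1-\delta$, all elementary statistics deviate by at most $\varepsilon_N$.

It remains to express (3) through elementary statistics. The first term of (1) contributes one, with coefficient at most $L^{k+1}$. For the second term, expand $P'_{t,v}(z\mid\cdot,a)$ by (A1). Because the decoders sum to one, each indicator $\mathbf 1\{s_I=y\}$ contributes either zero or a product of decoders over $I\cup J$. The absolute coefficients thus sum to at most $\Lambda q^kL^{2k}$.

For the sensor and initial statistics, the coefficient sums are at most $1+qL$ and $1+L$. In every case the total is at most $2\Lambda q^kL^{2k}$. ∎

On the event of Lemma C.1, $\mathcal L(M)=0$ implies $M\in\mathrm{conf}(\xi)$. Also, every $M'\in\mathrm{conf}(\xi)$ has $\mathcal L(M')\le2\xi$. Theorem 3.5 then gives part (a).

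Returns lie in $[0,T]$. Hence, for every $\pi$,

$$\mathcal V(\widehat\pi)\ge\inf_{M'\in\mathrm{conf}(\xi)}\mathcal V(\widehat\pi,M')\ge\inf_{M'\in\mathrm{conf}(\xi)}\mathcal V(\pi,M')\ge\mathcal V(\pi)-\Gamma C^\pi nT^2\varepsilon_N .$$

This proves part (b). ∎

## D. Proofs of the Remaining Results

### D.1. Proof of Theorem 4.3

**Instances.** Variables take values in $\{0,1\}$ and start at $0$. Each sensor flips its input with probability $1/4$.

Let $d$ be the largest integer with $2^{d+1}+5\le n$. Then $d\ge1$, $2^d\ge n/9$ and $d+1\le T/4$. The variables consist of a complete binary tree with $2^d$ leaves, one *alarm*, and five *tokens*. Any remaining variables stay at $0$. Put

$$T_1=\lfloor T/4\rfloor,\qquad Q=2^dT_1\ge nT/72,\qquad \gamma=\min\{1/(4Q),\ 1/(2\sqrt N)\}.$$

The local action is $A_{t,v}=(B_t,X_{t,v})$, where $B_t\in\{0,\dots,5\}$ is common to all variables and $X_{t,v}\in\{0,1\}$. An instance is indexed by bits $\theta_{t,v}$, and its dynamics are as follows.

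- If $B_t=0$, leaf $v$ becomes $\mathrm{Bernoulli}(\gamma\mathbf 1\{X_{t,v}\ne\theta_{t,v}\})$, and each internal node becomes the OR of its two children.
- If $B_t\neq0$, all tree variables become $0$.
- Token $j$ becomes the OR of itself and $\mathbf 1\{B_t=j\}$.
- The alarm becomes the OR of itself and the root.

Six reward signals copy the alarm and the tokens, and the others are constant. The reward is the fraction of these six signals that equal $0$. Every mechanism has at most two parents. The policy $\pi^*$ with $B_t=0$ and $X_{t,v}=\theta_{t,v}$ keeps the state at zero and has the optimal value $T$.

The behavior policy picks $j\in[5]$ and a parity uniformly at random. It plays $B_t=j$ at times of that parity and $B_t=0$ at other times, with all $X_{t,v}$ independent and uniform. This policy can be written as a kernel of past actions. Under it, the tree is zero whenever $B_t=0$, so the internal nodes and the alarm always stay at zero.

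**Coverage.** Let $\mathcal W_1=\{1\}$, and for $t\ge2$ let $\mathcal W_t=\{\mathbf 1\{B_{t-1}=j\}:j\in[5]\}$. With $\mathcal G=[-1,1]^2$, Assumption 4.1 holds with $D=2$.

For $\pi^*$, the left side of (4) is $|f(0)|$ when $a=(0,\theta_{t,v})$, and zero otherwise. A function $f\in\mathcal F(4,4)$ ignores some token $j$. On the event $B_{t-1}=j$, all other variables are zero, so $f(S_t)=f(0)$. Moreover,

$$\Pr(B_{t-1}=j,\ A_{t,v}=a)=1/20.$$

At $t=1$ the state is zero and the action has probability $1/4$. Hence $C^{\pi^*}\le20$.

**Information.** Flip one bit $\theta_{t,v}$, where $v$ is a leaf and $t\le T_1$. Given the logged actions, the readings are independent and the reward signals are fixed. Only the law of $O_{t+1,v}$ can change, between $\mathrm{Bernoulli}(1/4)$ and $\mathrm{Bernoulli}(1/4+\gamma/2)$.

Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the two data laws have divergence at most $4N\gamma^2/3\le1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$.

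**Loss.** Draw $\theta$ uniformly and run the learned policy in a fresh episode. Generate leaf errors with independent coins $\omega_{t,v}\sim\mathrm{Bernoulli}(\gamma)$. Given the data and the other bits, the episode up to action $t$ does not depend on $\theta_{t,v}$. Therefore $\Pr(X_{t,v}\ne\theta_{t,v})\ge1/4$.

Consider the $Q$ events $\{\omega_{t,v}=1,\ X_{t,v}\ne\theta_{t,v}\}$, for leaves $v$ and times $t\le T_1$. Each has probability at least $\gamma/4$, and each pair has probability at most $\gamma^2$. Their union has probability at least

$$Q\gamma/4-Q^2\gamma^2/2\ge Q\gamma/8 .$$

Suppose the event for $(t,v)$ occurs. If $B_t=\dots=B_{t+d}=0$, the error climbs the tree and sets the alarm by time $t+d+2$. Otherwise a token is set by that time. In either case the reward is at most $5/6$ during at least $T-T_1-d-1\ge T/2$ stages.

The suboptimality averaged over $\theta$ is thus at least $TQ\gamma/96$. This is at least an absolute constant times $\min\{T,nT^2/\sqrt N\}$. ∎

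### D.2. Proof of Proposition 4.4

Put $S_0=S_1$. Since the behavior policy ignores readings, $O_{t-1}$ is independent of $(S_t,A_t)$ given $S_{t-1}$. For $|U|\le6k^2$, the weight $w=L^{-|U|}K_{t-1,U}(x\mid O_{t-1,U})$ belongs to $\mathcal W_t$ and satisfies

$$\mathbb E[w\,\mathbf 1\{A_{t,v}=a\}f(S_t)]=L^{-|U|}\,\mathbb E[\mathbf 1\{S_{t-1,U}=x\}\mathbf 1\{A_{t,v}=a\}f(S_t)].\tag{11}$$

Also, the law of $S_{t-1}$ is a mixture of product laws whose one-variable probabilities are at least $p_0$.

**(a)** Let $f\neq0$ depend on $U$, where $|U|\le2k$. After rescaling, assume $f(x)=\|f\|_\infty=1$ for some $x\in[q]^U$. The event $S_{t-1,U}=x$ has probability at least $p_0^{2k}$. Given this event, $S_{t,U}=x$ with probability at least $1-2k\eta$. So the right side of (11) is at least

$$(p_0/L)^{2k}\big[\beta(1-2k\eta)-2k\eta\big]\ge(p_0/L)^{2k}\beta/2 .$$

**(b)** Let $\tilde f(s)=\pi^b_t(A_{t,v}=a\mid s)f(s)$. This function has order at most $3k$, and $\|\tilde f\|_\infty\ge\beta\|f\|_\infty$. Put

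$$\bar f(s)=\mathbb E[\tilde f(S_t)\mid S_{t-1}=s].$$

The right side of (11) equals $L^{-|U|}\mathbb E[\mathbf 1\{S_{t-1,U}=x\}\bar f(S_{t-1})]$.

Let $t\ge2$. Given $S_{t-1}=s$, the coordinates of $S_t$ are independent, with probabilities of order at most $2k$ in $s$. Hence $\bar f$ has order at most $d=\min\{n,6k^2\}$.

Each coordinate law can be written as $(1-\eta)\delta_{s_u}+\eta Q_u$ for a probability vector $Q_u$. Replace $\eta$ by a variable $\lambda\in[0,1]$, keeping the $Q_u$ fixed. The mean of $\tilde f$ becomes a polynomial in $\lambda$ of degree at most $3k$, bounded by $\|\tilde f\|_\infty$.

Markov's inequality for polynomials states that a polynomial of degree $r$ bounded by $1$ on $[0,1]$ has derivative bounded by $2r^2$ there (Borwein & Erdélyi, 1995). Therefore

$$|\bar f(s)-\tilde f(s)|\le18k^2\eta\|\tilde f\|_\infty\le\|\tilde f\|_\infty/2 .$$

It follows that $\|\bar f\|_\infty\ge\beta\|f\|_\infty/2$. For $t=1$ we have $\bar f=\tilde f$, and the same conclusions hold.

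Apply (A2) with $n$ variables and order $d$, using $2^d\binom nd\le(2n)^d$. Together with Jensen's inequality, it gives

$$\mathbb E\,\bar f(S_{t-1})^2\ge\big(p_0/(2n)\big)^{2d}\|\bar f\|_\infty^2 .$$

Expand one factor $\bar f$ on the left by (A1). Then some $U$ with $|U|\le d$ and some $x$ satisfy

$$\big|\mathbb E[\mathbf 1\{S_{t-1,U}=x\}\bar f(S_{t-1})]\big|\ge\big(p_0^2/(8n^3q)\big)^d\,\|\bar f\|_\infty .$$

Combining this with (11) proves the claim. ∎

### D.3. Proof of Theorem 4.5

**The algorithm.** Call a pair in $\mathcal E_0$ *admissible* at $(t,u)$ if all its sensor statistics have sample means at most $2\xi$ in absolute value.

A *local fit* of mechanism $(t,v)$ consists of a parent set $F$ of size $k$, admissible sensors for the parents, an admissible sensor for the output if $v\le n$, and a table $P'(\cdot\mid x,a)$ indexed by $x\in[q]^F$ and $a\in\mathcal A$. We require the statistics of this mechanism to have sample means at most $2\xi$ in absolute value. For $t=0$ there are no parents.

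1. Separately for each $(t,u)$, choose an admissible sensor with two properties:
   - (i) it is the output sensor of some local fit of mechanism $(t-1,u)$;
   - (ii) for every mechanism $(t,v)$, it is the sensor of $u$ in some local fit with $u\in F$.
2. With these sensors fixed, choose the parent set and table of each mechanism to minimize its largest absolute sample mean.

A mechanism has at most $n^k|\mathcal E_0|^{k+1}$ choices of parents and sensors. For each choice, finding the table splits into linear programs of fixed dimension, one for each $(x,a)$. Sensor tests need only be checked at the vertices of $[-1,1]^{\mathcal O}$. So the running time is polynomial.

Work on the event of Lemma C.1. Replacing the true sensors by net points within $\varepsilon_N$ changes each statistic pointwise by at most

$$\max\{(2k+1)L^k,\ 2qL\}\,\varepsilon_N\le\xi.$$

Together with the true tables, these points give local fits. In (ii), take $F$ to contain $u$ and the at most $k-1$ true parents. Thus step 1 succeeds.

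**Compatibility of the choices.** Put $\epsilon=C\xi\ge\xi$. Constants in $O(\cdot)$ below depend only on $q,k,L$.

Every test passed by an admissible sensor or a local fit has offline mean at most $3\xi$ in absolute value. By uniform coverage, every admissible sensor has $e(x)\le3\epsilon$ for all $x$. By (7), every local fit, with its own $G$ and $h$, satisfies

$$|G_F(x\mid s_F)|\;\big|h(z\mid s,a)-P'(z\mid x,a)\big|\le3\epsilon\qquad\text{for all }s,x,z,a.\tag{12}$$

In any local fit we also have

$$\|P_{t,v}(\cdot\mid s,a)-P_{t,v}(\cdot\mid\bar s,a)\|_1=O\big(\|h(\cdot\mid s,a)-h(\cdot\mid\bar s,a)\|_1+\epsilon\big).\tag{13}$$

For reward outputs this is immediate. For hidden outputs, let $W(y\mid x')=\int K(y\mid o)E'(o\mid x')\,do$, where $K$ is the true output decoder and $E'$ is the output sensor of the fit. Then $|W|\le L$, and

$$|(WG)(y\mid x)-\mathbf 1\{y=x\}|\le Le(x).$$

Applying $W$ to $h=GP_{t,v}$ gives (13).

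Now fix a mechanism $(t,v)$ with $t\ge1$. Let $G_u$ be the matrix of the sensor chosen at $(t,u)$, and let $\tau_u(x_u)$ maximize $y\mapsto|G_u(x_u\mid y)|$. Given $s$ and $x_u$, let $\bar s$ be $s$ with coordinate $u$ replaced by $\tau_u(x_u)$.

Take the local fit from (ii). Each column of each of its matrices sums to one, and so contains an entry at least $1/q$. Complete $x_u$ to $x\in[q]^F$ by choosing such entries at the other coordinates of $s$. Apply (12) at $s$ and $\bar s$, and use $|G_u(x_u\mid s_u)|\le|G_u(x_u\mid\bar s_u)|$. Together with (13), this gives

$$|G_u(x_u\mid s_u)|\;\|P_{t,v}(\cdot\mid s,a)-P_{t,v}(\cdot\mid\bar s,a)\|_1=O(\epsilon).$$

This bound involves only the chosen sensor of $u$ and the true mechanism.

Let $F^*$ have size $k$ and contain the true parents. Replacing its coordinates one at a time, and using $|G_u|\le L$, we obtain for all $x\in[q]^{F^*}$

$$|G_{F^*}(x\mid s_{F^*})|\;\|P_{t,v}(\cdot\mid s,a)-P_{t,v}(\cdot\mid\tau(x),a)\|_1=O(\epsilon).\tag{14}$$

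From now on let $h$ be defined by the chosen output sensor. For hidden outputs, apply (12) to the local fit in (i), choosing $x$ with $G_F(x\mid s_F)\ge q^{-k}$. This shows that every $h(\cdot\mid s,a)$ is within $O(\epsilon)$ of a probability vector. For reward outputs it already is one.

Let $P'(\cdot\mid x,a)$ be a probability vector within $O(\epsilon)$ of $h(\cdot\mid\tau(x),a)$. By (14), the residual (7) of this table is $O(\epsilon)$ pointwise. Its sample means are therefore $O(\epsilon)$, and so are those of the minimizer in step 2. For $t=0$ the same conclusion follows directly from (i).

Lemma C.1 now gives $\mathcal L(\widehat M)=O(C\xi)$. Theorem 3.5, with $C^\pi\le C$, completes the proof. ∎
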